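# Pointwise Convergence of the Fourier Expansion for Correlated Features: A Sharp Maximal Inequality and an Information-theoretic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Fourier-based predictor evaluates a truncated expansion at a single instance, so its behavior depends on pointwise properties of the partial sums. Heidari, Sreedharan, Shamir and Szpankowski defined a Fourier expansion for correlated binary features by orthogonalizing the parities. We develop its pointwise theory. For every distribution of $d$ features, we prove that the maximal partial sum operator has $L^2$ norm at most $\sqrt{2d}$. The general theory of orthogonal series gives only $O(d)$. The order $\sqrt d$ is attained by a fixed Markov chain.

We then prove a Carleson theorem for infinitely many features. If their law has a density with respect to the uniform law, and the orthogonalization residuals are bounded away from zero in norm, then every square-integrable expansion converges almost surely. This condition is the finiteness of a Rényi divergence of order two, and no smaller order suffices. Without it, the plug-in classifier can change its decision infinitely often on almost every instance, even for a finite-state ergodic source.

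## I. Introduction

A basic difficulty in Fourier analysis with correlated features is that the basis depends on the distribution. Heidari et al. [1] obtain an orthonormal basis by applying the Gram-Schmidt process to the parities, and express the Bayes predictor as the sign of the resulting expansion. Orthonormality shows that truncations are accurate on average. It does not show that the prediction at a given instance settles as terms are added.

For independent unbiased features, the basis is the Walsh-Paley system, and the predictions settle by the theorem of Carleson and Billard [2], [3]. Proofs of that theorem rely on the basis functions having constant modulus. Orthogonalized parities can be unbounded, and different ones can live on disjoint events. In this work, we determine how large the partial sums can be for an arbitrary distribution, and give a sharp integrability condition for their convergence.

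### A. Main Contributions

*1) A distribution-free maximal inequality:* We bound the maximal partial sum by $\sqrt{2d}\,\|f\|_2$ in $L^2$, with no assumption on the features (Theorem 1). Consequently, an expansion with coefficients $c_n$ converges almost surely whenever $\sum_n c_n^2\log(n+2)<\infty$.

*2) A Carleson theorem for correlated features:* In [1], a small residual signals redundancy. We show that, for absolutely continuous laws, a uniform lower bound on the residuals forces almost sure convergence for every $f\in L^2$ (Theorem 2). No independence or mixing is assumed.

*3) Sharpness:* We construct a stationary Markov chain that attains the order $\sqrt d$ and has an almost surely divergent expansion. We also construct a divergent example in which the uniform law has finite Rényi divergence from the feature law at every order below two (Theorem 3).

*4) A fast transform:* All of these results rest on a factorization of the expansion into plane rotations (Proposition 1). It also computes the entire expansion of a data set in a number of operations linear in its size (Section IV).

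### B. Related Works

Other expansions for dependent binary features use Bayesian networks [4] or the Hoeffding decomposition [5]. For the basis of [1], the best earlier pointwise result we know is the Menshov-Rademacher theorem [6]. It applies to every orthonormal system, and gives the bound $O(d)$ and the condition $\sum_n c_n^2\log^2(n+2)<\infty$. Theorem 1 is the analogue, for every feature distribution, of the Kolmogorov-Seliverstov-Plessner bound for trigonometric series.

Schipp [7] extended the Carleson-Billard theorem to unimodular product systems. Weighted versions such as [8] change the norm but keep the Walsh basis, whereas here the basis changes too. Related nonlinear questions include a Cantor group model of scattering [9] and orthogonal polynomials on the circle, for which Denisov [10] gives a divergent example in the Szegő class.

The tiles, trees and selection argument in Appendix A follow Fefferman [11] and Lacey and Thiele [12]; see also [13]. The additional ingredient is a reverse Hölder inequality that is uniform over the orthogonalized parities, in the spirit of [14]. Telescoping an inequality over tiles appears in [9], with a different potential. Our recursion is the counterpart on the cube of the fast orthogonalization of Ducas and Prest [15]. The nontrivial parities are the lexicographic standard monomials of the support, which can be listed by the algorithm of [16].

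**Notations:** We write $x^j=(x_1,\dots,x_j)$. The feature law is $D$ and the uniform law is $U$. Expectations, norms and $\langle f,g\rangle=\mathbb E[fg]$ refer to $D$ unless indicated otherwise. The uniform average over a set $I$ is $\operatorname{avg}_I$.

## II. Structure of the Correlated Fourier Expansion

### A. Orthogonalized parities

Let $X\sim D$ take values in $\{-1,1\}^d$. For $n=\sum_j n_j2^{j-1}$ with $n_j\in\{0,1\}$, put $\chi_n=\prod_{j:n_j=1}x_j$. Increasing $n$ lists the subsets in the order $\emptyset,\{1\},\{2\},\{1,2\},\{3\},\dots$ used in [1].

Let $S_n$ be the orthogonal projection in $L^2(D)$ onto $V_n=\operatorname{span}\{\chi_k:k<n\}$. Define
$$\tilde\psi_n=\chi_n-S_n\chi_n,\qquad \psi_n=\tilde\psi_n/\|\tilde\psi_n\|_2,$$
with $\psi_n=0$ if the residual vanishes. Then
$$S_nf=\sum_{k<n}\langle f,\psi_k\rangle\psi_k,\qquad S_{2^j}f=\mathbb E[f\mid X^j].$$
The same definitions apply to infinitely many features.

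The construction in [1] starts from standardized parities of nonconstant features. These are positive multiples of $\chi_n$ modulo $V_n$. They give the same $\psi_n$, with rescaled residuals.

### B. Factorization into rotations

A *cell* of depth $j$ is a set $I$ obtained by fixing $x^j$, and $|I|=2^{-j}$ is its uniform measure. A *band* of depth $j$ is an integer interval $\omega=[a2^j,(a+1)2^j)\subseteq[0,2^d)$. Its projection is $Q_\omega=S_{(a+1)2^j}-S_{a2^j}$.

A *tile* is a product $P=I\times\omega$ of a cell and a band of equal depth. Define
$$u_P=1_I\tilde\psi_{\min\omega},\qquad W_P=\|u_P\|_2^2,\qquad e_P=u_P/\sqrt{W_P},$$
with $e_P=0$ if $W_P=0$.

**Lemma 1.** *If $2^j$ divides $n$, then $S_n$ commutes with multiplication by functions of $x^j$. For a band $\omega$ of depth $j$, the range of $Q_\omega$ consists of the functions $g(x^j)\tilde\psi_{\min\omega}$. Hence $1_IQ_\omega f=\langle f,e_P\rangle e_P$ for each tile $P=I\times\omega$, and disjoint tiles have orthogonal functions $e_P$.*

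*Proof:* The set $\{k<n\}$ is closed under changes of the lowest $j$ bits. Thus multiplication by $g(x^j)$ preserves $V_n$. Being self-adjoint, it commutes with $S_n$. The space $V_{n+2^j}$ is spanned by $V_n$ and the functions $g(x^j)\chi_n$, so applying $\mathrm{Id}-S_n$ gives the stated range. Disjoint tiles have disjoint cells or disjoint bands, and either case gives orthogonality. ■

A *bitile* is a product $B=I\times\omega$, where $I$ has depth $j-1$ and $\omega$ has depth $j$. Splitting $I$ according to $x_j=\pm1$ gives two tiles $B^\pm$. Splitting $\omega$ into its lower and upper halves gives two tiles $B^0,B^1$.

**Proposition 1.** *Write $W_\pm=W_{B^\pm}$ and $\mu_B=(W_+-W_-)/(W_++W_-)$, with the convention $0/0=0$. Then*
$$W_{B^0}=W_++W_-,\qquad W_{B^1}=\frac{4W_+W_-}{W_++W_-}.\tag{1}$$
*With $\alpha=\sqrt{(1+\mu_B)/2}$ and $\beta=\sqrt{(1-\mu_B)/2}$,*
$$e_{B^0}=\alpha e_{B^+}+\beta e_{B^-},\qquad e_{B^1}=\beta e_{B^+}-\alpha e_{B^-}.\tag{2}$$
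*Moreover,*
$$\tilde\psi_n(x)=\prod_{j:n_j=1}\left(x_j-\frac{\mathbb E[X_jR_j^2\mid x^{j-1}]}{\mathbb E[R_j^2\mid x^{j-1}]}\right),\tag{3}$$
*where $R_j$ is the product of the factors with index greater than $j$.*

*Proof:* Let $n=\min\omega$. By definition, $u_{B^0}=u_{B^+}+u_{B^-}$. Since $\chi_{n+2^{j-1}}=x_j\chi_n$, Lemma 1 gives
$$(\mathrm{Id}-S_n)\chi_{n+2^{j-1}}=x_j\tilde\psi_n.$$
On $I$, it remains to subtract the projection onto $u_{B^0}$. Therefore $u_{B^1}=(x_j-\mu_B)u_{B^0}$. Taking norms gives (1), and normalizing gives (2). Iterating from depth $d$, where $\tilde\psi_0=1$, gives (3). ■

**Remark 1.** By (3), the residual of a parity of $k$ features is bounded by $2^k$ under every distribution.

## III. Pointwise Behavior of the Partial Sums

### A. Problem Formulation

For $d$ features, define
$$S^*f(x)=\max_{0\le n<2^d}|S_nf(x)|.$$
Bounding $S^*$ amounts to bounding $S_{N(x)}f(x)$ for every truncation rule $N$ with values in $[0,2^d)$. Fix such a rule. For a tile or bitile $P$, let $E(P)=\{x:(x,N(x))\in P\}$.

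The interval $[0,n)$ is the disjoint union of the lower halves of those bands whose upper halves contain $n$. By Lemma 1,
$$S_{N(x)}f(x)=\sum_B\langle f,e_{B^0}\rangle\,e_{B^0}(x)\,1_{E(B^1)}(x).\tag{4}$$

### B. Arbitrary Feature Distributions

**Theorem 1.** *For every distribution on $\{-1,1\}^d$ and every real function $f$,*
$$\|S^*f\|_2\le\sqrt{2d}\,\|f\|_2.$$

*Proof:* Fix $N$ and a function $g$, and put $\Delta_B=\langle g1_{E(B^1)},e_{B^0}\rangle$. We claim that
$$\sum_B\Delta_B^2\le2\|g\|_2^2.\tag{5}$$
For each tile, define
$$a_P=\langle g1_{E(P)},e_P\rangle,\qquad A_P=\langle|g|1_{E(P)},|e_P|\rangle,\qquad \Phi_P=a_P^2+A_P^2.\tag{6}$$

Fix a bitile $B$. For $s\in\{+,-\}$ and $b\in\{0,1\}$, let
$$a_s^b=\langle g1_{E(B^b)},e_{B^s}\rangle,\qquad A_s^b=\langle|g|1_{E(B^b)},|e_{B^s}|\rangle.$$
Then $a_{B^s}=a_s^0+a_s^1$ and $A_{B^s}=A_s^0+A_s^1$. Since $|a_s^b|\le A_s^b$, the cross term $a_s^0a_s^1+A_s^0A_s^1$ is nonnegative. Hence
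$$\Phi_{B^+}+\Phi_{B^-}\ge\sum_{s,b}\big((a_s^b)^2+(A_s^b)^2\big).$$

Because the matrix in (2) is orthogonal,
$$\sum_s(a_s^1)^2=a_{B^1}^2+\Delta_B^2,\qquad \sum_s(a_s^0)^2\ge a_{B^0}^2.$$
By (2) and the Cauchy-Schwarz inequality, also $\sum_s(A_s^b)^2\ge A_{B^b}^2$. Therefore
$$\Phi_{B^+}+\Phi_{B^-}\ge\Phi_{B^0}+\Phi_{B^1}+\Delta_B^2.$$
As $B$ ranges over the bitiles with band depth $j$, the left side lists each tile of depth $j$ once. The right side lists each tile of depth $j-1$ once. The sum therefore telescopes. At depth $d$ we have $\sum_P\Phi_P=2\|g\|_2^2$, which proves (5).

Tiles of equal depth are disjoint, so $\sum_B\langle f,e_{B^0}\rangle^2\le d\|f\|_2^2$. By (4) and (5),
$$|\langle S_Nf,g\rangle|\le\sqrt{2d}\,\|f\|_2\|g\|_2.$$
Choosing $N(x)$ to attain the maximum completes the proof. ■

**Corollary 1.** *For any law of infinitely many binary features and any $f\in L^2(D)$, the condition $\sum_n\langle f,\psi_n\rangle^2\log(n+2)<\infty$ implies $S_nf\to f$ almost surely.*

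*Proof:* Put $f_j=S_{2^j}f-S_{2^{j-1}}f$. For $2^{j-1}\le n<2^j$,
$$S_nf=\mathbb E[f\mid X^{j-1}]+S_nf_j.$$
The first term tends to $f$ by martingale convergence. The second tends to zero almost surely, because
$$\sum_j\mathbb E\max_{n<2^j}|S_nf_j|^2\le\sum_j2j\|f_j\|_2^2<\infty.\qquad■$$

### C. Features Without Redundant Parities

For finite $d$, let $w(x)=2^dD(x)$ be the density with respect to $U$. For a tile $P=I\times\omega$, put $\bar w_P=W_P/|I|$. By (1), $\bar w_{B^0}$ is the arithmetic mean of $\bar w_{B^\pm}$, and $\bar w_{B^1}$ is their harmonic mean. Induction from depth $d$ gives
$$\big(\operatorname{avg}_I w^{-1}\big)^{-1}\le\bar w_P\le\operatorname{avg}_I w.\tag{7}$$
Equality holds on the left when $\omega$ is the last band of its depth.

The following dimension-free estimate is proved in Appendix A.

**Proposition 2.** *For $K\ge1$, let $G_K$ consist of the points $x$ such that $\operatorname{avg}_I w\le K$ and $\operatorname{avg}_I w^{-1}\le K$ for every cell $I\ni x$. There is a constant $C_K$, depending only on $K$, such that for all $f$ and $\lambda>0$,*
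$$D\{x\in G_K:S^*f(x)>\lambda\}\le C_K\|f\|_2^2/\lambda^2.$$

**Theorem 2.** *Let $D$ be a law on $\{-1,1\}^{\mathbb N}$ with density $w$ with respect to $U$. Then*
$$\inf_n\|\tilde\psi_n\|_2^2=\frac1{\mathbb E_U[1/w]}.\tag{8}$$
*If this quantity is positive, then $S_nf\to f$ almost surely for every $f\in L^2(D)$.*

*Proof:* Let $w_d=\mathbb E_U[w\mid x^d]$. By (7) at depth zero,
$$\min_{n<2^d}\|\tilde\psi_n\|_2^2=1/\mathbb E_U[1/w_d].$$
Since $w_d\to w$ almost everywhere, Jensen's inequality and Fatou's lemma give $\mathbb E_U[1/w_d]\to\mathbb E_U[1/w]$. This proves (8).

Suppose $1/w$ is integrable. Let $\Omega_K$ be the event that $w_j\le K$ and $\mathbb E_U[1/w\mid x^j]\le K$ for every $j$. By Doob's inequality, $\bigcup_K\Omega_K$ has full $U$-measure, and hence full $D$-measure.

By Jensen's inequality, $x\in\Omega_K$ implies that $x^d$ belongs to the set $G_K$ of the density $w_d$. Apply Proposition 2 to $\mathbb E[h\mid X^d]$ and let $d\to\infty$. For every $h\in L^2(D)$, this gives
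$$D\{x\in\Omega_K:\sup_n|S_nh|>\lambda\}\le C_K\|h\|_2^2/\lambda^2.$$
Take $h=f-\mathbb E[f\mid X^j]$. For $n\ge2^j$ we have $S_nf-f=S_nh-h$. Thus
$$D\{x\in\Omega_K:\limsup_n|S_nf-f|>2\lambda\}\le(C_K+1)\|h\|_2^2/\lambda^2.$$
The right side tends to zero as $j\to\infty$. Since $K$ and $\lambda$ are arbitrary, the proof is complete. ■

For a label $Y\in\{-1,1\}$, take $f=\mathbb E[Y\mid X]$. Under Theorem 2, the classifier $\operatorname{sign}(S_nf(x))$ eventually equals the Bayes decision at almost every $x$ with $f(x)\ne0$.

### D. Divergence and Sharpness

The Rényi divergence of order $\alpha>1$ of $U$ from $D$ is $(\alpha-1)^{-1}\log\mathbb E_U[w^{1-\alpha}]$. Theorem 2 assumes that it is finite at $\alpha=2$. Part (b) below shows that this order is critical.

**Theorem 3.** *There is a feature law of each of the following kinds, together with a binary label, for which $f=\mathbb E[Y\mid X]$ satisfies*
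$$\limsup_nS_nf=+\infty,\qquad\liminf_nS_nf=-\infty\qquad\text{almost surely}.\tag{9}$$

*(a) Consecutive blocks of six features form a stationary, irreducible, aperiodic Markov chain. For every $d\ge12$, its first $d$ features also admit a nonzero $h$ with*
$$\|S^*h\|_2\ge\tfrac12\sqrt{\lfloor d/6\rfloor-1}\,\|h\|_2.$$

*(b) The law has a bounded density $w$ with $\mathbb E_U[w^{-\kappa}]<\infty$ for every $0<\kappa<1$.*

*Proof of the lower bound in (a):* Choose $\theta\in(0,1)$ with $h_b((1-\theta)/2)=1/2$, where $h_b$ is the binary entropy in bits. Put $r=(1-\theta^2)^2/4$.

Block $i$ consists of the features $(T_i^0,T_i^1,J_i^0,J_i^1,C_i^0,C_i^1)$, in that order. Set $Z_i^b=J_i^b1\{T_i^b=1\}$. The *mode* $M_i$ is $0$ if $Z_{i-1}^0=Z_{i-1}^1$, and is $1$ otherwise. Given the past, draw the block as follows, with fresh randomness at each step.

- In mode 0, $(T_i^0,T_i^1)=(1,1)$ with probability $r$. In mode 1, it equals $(1,-1)$ or $(-1,1)$ with probability $1/4$ each. In all remaining cases it equals $(-1,-1)$.
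- If $T_i^b=1$, then $J_i^b$ is an independent uniform sign. Otherwise $J_i^b=1$.
- The signs $C_i^0,C_i^1$ are independent, each with mean $\theta M_i$.

From every state, the next block has $Z^0=Z^1=0$ with probability at least $1/2$. From there, each of the 36 states can be reached within two steps. The chain is therefore irreducible and aperiodic. We start it in its stationary law.

Put $\Gamma_i=(C_i^0-\theta M_i)(C_i^1-\theta M_i)$. In both modes, and for both $b$,
$$\mathbb E[(\Gamma_iZ_i^b)^2\mid\text{earlier blocks}]=r.\tag{10}$$

Take $m$ consecutive blocks, excluding the first block of the chain, and relabel them $1,\dots,m$. For $\sigma\in\{0,1\}^m$, let $n(\sigma)$ index the parity $\prod_iJ_i^{\sigma_i}C_i^0C_i^1$. We claim that
$$\tilde\psi_{n(\sigma)}=\prod_{i=1}^m\Gamma_iZ_i^{\sigma_i}.$$
Apply (3) backward. By (10) and the independence within a block, the conditional second moment of the later factors does not depend on the current feature. Each feature is therefore centered at its ordinary conditional mean. For $C_i^b$ this mean is $\theta M_i$, and for $J_i^b$ it is $1\{T_i^b=-1\}$. This proves the claim.

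Define
$$h=1\{M_1=0\}\,2^{-m}\sum_\sigma\tilde\psi_{n(\sigma)}=1\{M_1=0\}\prod_{i=1}^m\Gamma_i\frac{Z_i^0+Z_i^1}2.\tag{11}$$
Condition on any past with $M_1=0$. Then $|h|$ is the indicator that $Z_i^0=Z_i^1\ne0$ for all $i$. This event has probability $\pi_m=(r/2)^m$.

For $1\le k\le m$, let $E_k$ be the event that

- $Z_i^0=Z_i^1\ne0$ for $i<k$;
- $Z_k^0=-Z_k^1\ne0$;
- exactly one of $Z_i^0,Z_i^1$ is nonzero for each $i>k$.

These events are disjoint. On $E_k$, set $\tau_i=0$ for $i<k$ and $\tau_k=1$. For $i>k$, choose $\tau_i$ so that $Z_i^{\tau_i}\ne0$.

By Lemma 1, $S_{n(\tau)}h$ keeps exactly the terms of (11) with $n(\sigma)<n(\tau)$. Two such indices are compared at the last block where they differ. The retained terms that are nonzero thus have $\sigma_i=\tau_i$ for $i>k$, have $\sigma_k=0$, and have arbitrary earlier entries. These $2^{k-1}$ terms are equal, so
$$|S_{n(\tau)}h|=\Lambda_k:=\frac12\prod_{i>k}\frac{|\Gamma_i|}2.$$
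Under the same conditioning,
$$\mathbb E[1_{E_k}\Lambda_k^2]=\frac14\Big(\frac r2\Big)^k\Big(\frac{(1-\theta^2)^2}8\Big)^{m-k}=\frac{\pi_m}4.\tag{12}$$
Summing over $k$ and averaging over the past gives $\|S^*h\|_2^2\ge(m/4)\|h\|_2^2$. Take $m=\lfloor d/6\rfloor-1$.

The divergence claims are proved in Appendices B and C. ■

**Remark 2.** These results do not classify all feature laws. In particular, we leave open almost sure convergence for i.i.d. biased features, whose law is singular with respect to $U$.

## IV. Proposed Algorithm

In [1], the orthogonalization is limited to small subsets because there are $2^d$ parities. For binary data, Proposition 1 computes the unrestricted expansion directly.

**Algorithm 1: Fast Correlated Fourier Transform**

**Input:** The $s$ support points of $D$, their probabilities, and the values $f(x)$.

1. Build the binary trie of the support. For the single band of depth $d$, list the entries $(\{x\},D(x),\sqrt{D(x)}f(x))$ in trie order. An entry stores a cell, $W_P$ and $\langle f,e_P\rangle$.
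2. For $j=d,\dots,1$, scan each nonempty list and pair the sibling cells. Give a missing sibling weight and coefficient zero. Apply (1) and (2), and append the results of positive weight to the lists of the two half-bands.

**Output:** At depth zero, every $n$ with $\psi_n\ne0$, together with $\|\tilde\psi_n\|_2^2$ and $\langle f,\psi_n\rangle$.

By Lemma 1, the nonzero $e_P$ of each depth form an orthonormal basis of $L^2(D)$. There are therefore exactly $s$ entries at every depth. The lists stay sorted, so siblings are adjacent. The algorithm uses $O(sd)$ operations, counting arithmetic and square roots at unit cost.

## Appendix A: Proof of Proposition 2

We may assume that $G_K\ne\emptyset$. Then $w>0$ everywhere, and every $W_P$ is positive by (7).

Let $F=\{x\in G_K:S^*f(x)>\lambda\}$. Choose $N$ attaining $S^*f$, and put $g=1_F\operatorname{sign}(S_Nf)$. Define $A_P$ by (6). For a tile or bitile $P$ with cell $I_P$, put
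$$\delta_P=U(F\cap E(P))/|I_P|.$$

### A. A uniform reverse Hölder inequality

**Lemma 2.** *There are constants $\gamma\in(1/2,1)$ and $C_0$, depending only on $K$, such that every tile satisfies $A_P\le C_0\delta_P^\gamma|I_P|^{1/2}$.*

*Proof:* Set
$$H=\cosh(4\ln(2K)),\qquad q=1+1/H,\qquad\varphi(u)=H+1-\cosh(4u).$$
For $|u|\le\ln(2K)$ we have $1\le\varphi(u)\le H$, and
$$\varphi''+(2q-1)\varphi'+q(q-1)\varphi\le-16\cosh(4u)+12\cosh(4u)+2<0.$$
Thus $\Psi(t)=t^q\varphi(\ln t)$ is concave on $[1/(2K),2K]$.

Let $\rho_P=|I_P|\,w\,e_P^2$. We show that every tile with $\bar w_P\in[1/(2K),2K]$ satisfies
$$\operatorname{avg}_{I_P}(1_{G_K}\rho_P^q)\le\varphi(\ln\bar w_P).\tag{13}$$
The proof is by induction from depth $d$, where $\rho_P=1$ on $I_P$. The claim is also immediate if $I_P$ misses $G_K$.

Otherwise, write $P=B^0$ or $P=B^1$. The averages of $w$ and $1/w$ on each half of $I_P$ are at most $2K$. By (7), the induction hypothesis applies to $B^\pm$. On the cell of $B^\pm$, equations (1) and (2) give
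$$\rho_{B^0}=\frac{\bar w_{B^\pm}}{\bar w_{B^0}}\rho_{B^\pm},\qquad\rho_{B^1}=\frac{\bar w_{B^1}}{\bar w_{B^\pm}}\rho_{B^\pm}.$$
Since $\varphi$ is even, the left side of (13) is at most, respectively,
$$\bar w_{B^0}^{-q}\,\frac{\Psi(\bar w_{B^+})+\Psi(\bar w_{B^-})}2,\qquad\bar w_{B^1}^{q}\,\frac{\Psi(1/\bar w_{B^+})+\Psi(1/\bar w_{B^-})}2.$$
Now $\bar w_{B^0}$ is the mean of $\bar w_{B^\pm}$, and $1/\bar w_{B^1}$ is the mean of $1/\bar w_{B^\pm}$. Concavity proves (13) in both cases.

If $I_P$ misses $G_K$, then $A_P=0$. Otherwise (13) applies by (7). Since $w\le K$ on $F$, Hölder's inequality gives
$$A_P\le\sqrt{K|I_P|}\,\operatorname{avg}_{I_P}\big(1_{F\cap E(P)}\rho_P^{1/2}\big)\le\sqrt{K|I_P|}\,H^{1/(2q)}\delta_P^{1-1/(2q)}.$$
Take $\gamma=1-1/(2q)$. ■

### B. The contribution of one tree

Order bitiles by $B\le B'$ if $I_B\subseteq I_{B'}$ and $\omega_{B'}\subseteq\omega_B$. Two bitiles intersect exactly when they are comparable. A collection is *convex* if it contains every bitile lying between two of its members. A *tree* is a convex collection $\mathcal T$ with a largest member, whose cell we denote by $I_{\mathcal T}$.

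Put
$$\eta_B=\big(\langle f,e_{B^+}\rangle^2+\langle f,e_{B^-}\rangle^2\big)/|I_B|,$$
and let $S_{\mathcal T}f$ be the part of (4) indexed by $\mathcal T$.

**Lemma 3.** *If $\eta_B\le\eta$ and $\delta_B\le\delta$ throughout a tree $\mathcal T$, then*
$$|\langle S_{\mathcal T}f,g\rangle|\le18C_0\,\eta^{1/2}\delta^\gamma|I_{\mathcal T}|.$$

*Proof:* Fix $n$ in the band of the largest member. For each cell $I\subseteq I_{\mathcal T}$, let $P(I)$ be the tile with cell $I$ whose band contains $n$.

By convexity, the cells of the members of $\mathcal T$ form a rooted subtree of the binary tree of cells. Call a half of one of these cells a *leaf* if it is not itself in the subtree. The leaves partition $I_{\mathcal T}$.

Let $e=e_{P(I_{\mathcal T})}$, and let $\nu=e^2D$, a probability measure on $I_{\mathcal T}$. By (2), $1_Ie$ is a nonzero multiple of $e_{P(I)}$. Hence, on $I$,
$$\langle f,e_{P(I)}\rangle e_{P(I)}=e\,\mathbb E_\nu[f/e\mid I].$$
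Let $(\xi_j)$ be the martingale of these conditional expectations, indexed by depth and stopped at the leaves. Then
$$\mathbb E_\nu\xi_d^2=\sum_{L\text{ leaf}}\langle f,e_{P(L)}\rangle^2.$$

Fix $x$ in a leaf $L$. A member of $\mathcal T$ with band depth $j$ can contribute at $x$ only if $N(x)$ and $n$ agree in all bits above $j$. In particular, nothing contributes unless $x\in E(P(L))$. Among the members containing $(x,N(x))$ there are two cases.

- Those for which bit $j$ also agrees have consecutive depths. By (2), each contributes $n_je(\xi_j-\xi_{j-1})$.
- At most one has a different bit $j$. It contributes $e\xi_{j-1}$ if $n_j=0$, and zero otherwise.

Consequently, $|S_{\mathcal T}f|\le|e|\,\Xi\,1_{E(P(L))}$ on $L$, where
$$\Xi=2\max_j\Big|\sum_{i\le j}n_i(\xi_i-\xi_{i-1})\Big|+\max_j|\xi_j|.$$
The function $\Xi$ is constant on each leaf. Doob's inequality and the orthogonality of martingale differences give $\|\Xi\|_{L^2(\nu)}\le6\|\xi_d\|_{L^2(\nu)}$.

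Since $|e|=\sqrt{\nu(L)}\,|e_{P(L)}|$ on $L$,
$$|\langle S_{\mathcal T}f,g\rangle|\le\sum_L\Xi(L)\sqrt{\nu(L)}\,A_{P(L)}\le6\Big(\sum_L\langle f,e_{P(L)}\rangle^2\Big)^{1/2}\Big(\sum_LA_{P(L)}^2\Big)^{1/2}.$$
Each $P(L)$ equals $B^+$ or $B^-$ for some $B\in\mathcal T$. Thus $\langle f,e_{P(L)}\rangle^2\le2\eta|L|$ and $\delta_{P(L)}\le2\delta$. Lemma 2 completes the proof. ■

### C. Summation over trees

Define $\eta_B^*=\max_{B'\ge B}\eta_{B'}$ and $\delta_B^*=\max_{B'\ge B}\delta_{B'}$. If either is zero, then $B$ contributes nothing to $\langle S_Nf,g\rangle$. Partition the other bitiles into the classes
$$\mathcal B_{a,b}=\{B:2^{a-1}<\eta_B^*\le2^a,\ \ 2^{-b-1}<\delta_B^*\le2^{-b}\},\qquad a\in\mathbb Z,\ b\ge0.$$
Each class is convex, because $\eta^*$ and $\delta^*$ are monotone.

Every member of $\mathcal B_{a,b}$ lies below a maximal bitile of $\{B:\eta_B>2^{a-1}\}$. These maximal bitiles are disjoint. By Bessel's inequality, the sum of their cell measures is at most $2^{1-a}\|f\|_2^2$.

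Every member also lies below a maximal bitile of $\{B:\delta_B>2^{-b-1}\}$. These have disjoint sets $E(B)$, so the sum of their cell measures is at most $2^{b+1}U(F)$.

Enumerate whichever family has the smaller sum, and assign each member of $\mathcal B_{a,b}$ to the first bitile above it. Each assigned group is convex. All bands in a group share a point, so its maximal members have disjoint cells. The group therefore splits into trees with disjoint cells inside the cell of its assigned bitile. We obtain a partition of $\mathcal B_{a,b}$ into trees with
$$\sum_{\mathcal T}|I_{\mathcal T}|\le2\min\{2^{-a}\|f\|_2^2,\ 2^bU(F)\}.$$

Apply Lemma 3 and sum the geometric series in $a$. For an absolute constant $C$,
$$\lambda D(F)\le\langle S_Nf,g\rangle\le CC_0\|f\|_2\,U(F)^{1/2}\sum_{b\ge0}2^{-(\gamma-1/2)b}.$$
The last series converges because $\gamma>1/2$. Finally, $w\ge1/K$ on $F$, so $U(F)\le KD(F)$. This proves Proposition 2. ■

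## Appendix B: Proof of Divergence in Theorem 3(a)

### A. Combining finite examples

Let $\ell\ge1$ be an integer. Say that a run of features $j+1,\dots,j'$ carries an *$\ell$-excursion of cost $v>0$* if some function $g(x^{j'})$ satisfies, almost surely,
$$\mathbb E[g\mid X^j]=0,\qquad|g|\le\frac1{4\ell},\qquad\mathbb E[g^2\mid X^j]\le v,$$
and, for each choice of sign,
$$\mathbb P\Big\{\max_{n\in2^j\mathbb N}(\pm S_ng)\ge1\ \Big|\ X^j\Big\}\ge\ell^4v.$$

**Lemma 4.** *Suppose the features are divided into consecutive runs so that, for $\ell=1,2,\dots$ in turn, $\lceil1/(\ell^4v_\ell)\rceil$ runs carry $\ell$-excursions of cost $v_\ell$. Then (9) holds for some binary label.*

*Proof:* Let run $b$ end at feature $j_b$, with $j_0=0$. Let its excursion be $g_b$, with parameter $\ell_b$, and put $f_b=\ell_bg_b$. These are martingale differences with $|f_b|\le1/4$. Since $\ell^4v_\ell\le1$,
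$$\sum_b\mathbb Ef_b^2\le\sum_\ell2\ell^{-2}<\infty.$$

Define $F_0=0$ and $F_b=F_{b-1}+(1-F_{b-1}^2)f_b$. Then
$$1\pm F_b=(1\pm F_{b-1})\big(1\pm(1\mp F_{b-1})f_b\big).$$
Hence $F_b$ is a martingale in $(-1,1)$, with a limit $f$. The terms $(1\mp F_{b-1})f_b$ are martingale differences bounded by $1/2$, with summable second moments. Their sums and sums of squares converge almost surely. Both products thus have positive limits, so $|f|<1$ almost surely. Define the label by $\mathbb P\{Y=1\mid X\}=(1+f)/2$.

If $n\le2^{j_b}$ is a positive multiple of $2^{j_{b-1}}$, Lemma 1 gives
$$S_nf=F_{b-1}+(1-F_{b-1}^2)\,\ell_b\,S_ng_b.$$
For either sign, the conditional excursion probabilities sum to at least one for each $\ell$. By Lévy's conditional Borel-Cantelli lemma, both kinds of excursion occur infinitely often. Since $\ell_b\to\infty$ and $1-F_{b-1}^2$ has a positive limit, (9) follows. ■

### B. Excursions in the Markov chain

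Return to (11), conditioned on a past with $M_1=0$. By (12), the function $4\cdot1_{E_k}\Lambda_k^2/\pi_m$ is a probability density. Call the resulting law $\mathbb P_k$.

Under $\mathbb P_k$, the variables $|C_i^b-\theta|$, for $i>k$ and $b\in\{0,1\}$, are independent. Each equals $1\pm\theta$ with probability $(1\pm\theta)/2$. Its base-two logarithm has mean
$$1-h_b((1-\theta)/2)=1/2.$$
Thus $\log_2(2\Lambda_k)$ is a sum of $m-k$ i.i.d. centered, bounded, nondegenerate variables.

By the central limit theorem, there is $c_1>0$ such that, for all large $m$ and all $k\le m/2$,
$$\mathbb P_k\{\sqrt m\le\log_2\Lambda_k\le2\sqrt m\}\ge c_1.$$
Cover this range by at most $2\sqrt m$ unit intervals. For one of them, we obtain $\lambda\ge2^{\sqrt m}$ with
$$\sum_k\mathbb P_k\{\lambda\le\Lambda_k\le2\lambda\}\ge c_2\sqrt m.$$
Undoing the change of measure gives
$$\sum_k\mathbb P\{E_k,\ \Lambda_k\ge\lambda\}\ge\frac{c_2\sqrt m\,\pi_m}{16\lambda^2}.$$

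Flipping $C_1^0$ preserves the conditional law and reverses the sign of every $S_{n(\tau)}h$. Therefore $g=h/\lambda$ has conditional mean zero. With $v=\pi_m/\lambda^2$, it satisfies
$$|g|\le2^{-\sqrt m},\qquad\mathbb Eg^2=v,\qquad\mathbb P\{\max_\tau(\pm S_{n(\tau)}g)\ge1\}\ge c_3\sqrt m\,v.\tag{14}$$
The constants $c_2,c_3>0$ do not depend on $m$.

Form a run from one spare block followed by these $m$ blocks. Given the features before the run, the spare block yields $M_1=0$ with probability at least $1/2$. Otherwise $g=0$. For $m$ large enough in terms of $\ell$, the run therefore carries an $\ell$-excursion whose cost does not depend on its position. Lemma 4 proves (9). ■

## Appendix C: Proof of Theorem 3(b)

**Step 1: A finite example with full support.** For every $L$, there are a strictly positive law $p$ on some cube $\{-1,1\}^s$, with dyadic rational values, and a nonzero function $g$ such that
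$$|g|\le1/L,\qquad p\{\max_n(\pm S_n^pg)\ge1\}\ge L\,\mathbb E_pg^2.\tag{15}$$
Here the superscript specifies the law used in the orthogonalization.

To see this, let $p_0$ be the law of $m$ blocks started in mode 0. Take the function in (14), extended by zero off the support, and let $p\to p_0$ through strictly positive dyadic rational laws.

By (3), the functions $\tilde\psi_n^p$ stay bounded. Every limit point minimizes the $L^2(p_0)$ norm on $\chi_n+V_n$, and so equals $\tilde\psi_n^{p_0}$ on the support of $p_0$. Writing $g=\sum_nc_n\tilde\psi_n^{p_0}$ on that support, we get
$$\Big\|g-\sum_nc_n\tilde\psi_n^p\Big\|_{L^2(p)}\to0.$$
Hence $S_n^pg\to S_n^{p_0}g$ there. Doubling $g$, taking $m$ large, and then taking $p$ close to $p_0$ proves (15).

**Step 2: Embedding in an almost uniform law.** Use features $(y,y',z)$ of lengths $s,s',t$, where $t\ge1$ is arbitrary. Choose $s'$ large enough that, for each $y$, exactly a fraction $p(y)/2$ of the values $y'$ can be declared *active*.

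Set $w^\circ(y,y',z)=1$, except when $(y,y')$ is inactive and $z=(1,\dots,1)$. At those points, choose $w^\circ\in(0,1]$ so that its harmonic mean over $z$ equals $p(y)/(2-p(y))$. This choice satisfies
$$1/w^\circ\le2^{t+1}/\min p.\tag{16}$$
Give the run the density $w^\circ/\zeta$, where $\zeta=\mathbb E_Uw^\circ\in[1-2^{-t},1]$.

Let $\mathcal H(y,y')$ be the harmonic mean of $w^\circ$ over $z$. By construction, its average over $y'$ is $p(y)$. Let $n_0$ index the parity $\chi(z)=z_1\cdots z_t$. Then
$$\tilde\psi_{n_0}=\chi(z)\,\mathcal H/w^\circ.$$
Indeed, the right side is orthogonal to every parity that omits some $z_i$, and those parities span $V_{n_0}$. For each fixed $(y,y')$, its uniform Fourier coefficient on $\chi(z)$ is one, so it also belongs to $\chi(z)+V_{n_0}$.

It follows that, for every function $\phi(y)$,
$$\mathbb E[\phi\,\tilde\psi_{n_0}^2]=\zeta^{-1}2^{-s}\,\mathbb E_p\phi.$$
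By Lemma 1, the map $\phi\mapsto\phi\tilde\psi_{n_0}$ is a constant multiple of an isometry from $L^2(p)$ onto the range of $Q_{[n_0,n_0+2^s)}$. It sends $V_n$ onto the orthogonal complement of $V_{n_0}$ in $V_{n_0+n}$.

Put $\bar g=2g(y)\chi(z)1_{\mathrm{active}}$. Testing against the functions $\phi\tilde\psi_{n_0}$ shows that its projection onto this range is $g\tilde\psi_{n_0}$. Therefore
$$S_{n_0+n}\bar g-S_{n_0}\bar g=(S_n^pg)\,\tilde\psi_{n_0},\qquad0\le n\le2^s.\tag{17}$$

Let $v_0=2^{-s}\mathbb E_pg^2$. Then $\mathbb E\bar g=0$ and $\mathbb E\bar g^2\le4v_0$. At active points with $\chi(z)=1$, we have $\tilde\psi_{n_0}=1$. By (15), the differences in (17) thus reach magnitude one with either prescribed sign with probability at least $Lv_0/4$. By Chebyshev's inequality,
$$\mathbb P\{|S_{n_0}\bar g|\ge1/2\}\le16v_0.$$
Taking $L\ge64(\ell^4+1)$ makes $2\bar g$ an $\ell$-excursion of cost $16v_0$, for every $t$.

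**Step 3: Concatenation.** Place independent runs of this kind in the numbers required by Lemma 4. If a run follows $j$ features, independence shows that $S_{2^jn}$ acts on its functions as the run's own $S_n$. Thus Lemma 4 gives (9).

Use the subscript $b$ for the objects of run $b$. Choose $t_b$ so large that
$$2^{-t_b}\big(2^{t_b+1}/\min p_b\big)^{1-1/b}\le2^{-b}.$$
Then $2^{-t_b}\le2^{-b}$, so $\prod_b\zeta_b>0$. The partial products of $\prod_b(w_b^\circ/\zeta_b)$ form a bounded martingale under $U$. Their limit $w$ is therefore a bounded density of the feature law.

Finally, fix $0<\kappa<1$. For $b\ge1/(1-\kappa)$, equation (16) gives $\mathbb E_U[(w_b^\circ)^{-\kappa}]\le1+2^{-b}$. Independence and Fatou's lemma yield $\mathbb E_U[w^{-\kappa}]<\infty$. ■
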